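\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pexp}{\Pi_{\exp}}

\title{\bf Optimal Experiments for Control-Oriented Identification\\ When the Model Is Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control-oriented identification selects experiments by minimizing a Hessian-weighted inverse Fisher information. This criterion presumes that the model class contains the plant. We find the criterion that replaces it when the model is wrong. The plant is a nonlinear model plus an unknown residual of size $\eps$, which has $s$ derivatives in the input and is merely measurable in the state. After $N$ episodes, the minimax excess cost has order $\eps^{2/s}N^{-(s-1)/s}$. For small $\eps$, its coefficient on each instance is given by a convex design problem, which credits only the steps at which the optimal feedback law is applied. Our upper bound matches a lower bound for all adaptive learners, up to the number of inputs and a logarithm of the number of controller parameters. For single-input systems at high confidence the bounds agree exactly, and the constant is that of the Landau--Kolmogorov inequality.
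\end{abstract}

\section{Introduction}

An experiment for control should reveal the features of the plant that matter to the controller. For a correct parametric model, this principle has a precise form. The excess cost after $N$ episodes is governed by $\inf_\pi\operatorname{tr}(\mathcal H\,(\mathsf{FI}^\pi)^{-1})/N$, where $\mathcal H$ is the model-task Hessian and $\mathsf{FI}^\pi$ is the Fisher information of the exploration policy \cite{wsj21,wsj23}. Lee, Ziemann, Pappas and Matni \cite{lzpm} proved an upper bound of this form for smooth models that are nonlinear in their parameters.

Identification for control was motivated, however, by models that are wrong \cite{gevers,vdhs}. With enough data, the error of such a model is bias, which the Fisher information does not measure. The classical advice is to collect data in a loop resembling the one to be deployed, and to iterate. The resulting schemes need not converge to the best controller \cite{hgg}. This leaves three questions. How quickly can experiments remove the cost of a wrong model? Is the closed loop necessary? Which experiment is best?

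\subsection{Contribution}

We answer these questions for a plant that differs from a given nonlinear model by a small nonparametric residual.

\begin{theorem}[Main Result, Informal]
If the residual has $s$ derivatives in the input, then the best learner achieves
\[
\mathsf{excess\ cost}\approx\mathsf{design\ value}\times(\mathsf{model\ error})^{2/s}\times\Big(\frac{\mathsf{noise\ variance}}{\mathsf{\#\ episodes}}\Big)^{1-1/s}.
\]
The design value is the minimum of a convex functional computed from the model.
\end{theorem}

At each step, the experiment attaining this bound either \emph{probes} or \emph{steers}. A probe applies the current controller with a small state-dependent dither. A steering step applies some other input, to reach states where probes are valuable. Every rate-optimal learner must spend a constant fraction of its steps near the optimal feedback law. The classical advice is therefore right about the rate. It can nevertheless lose an arbitrarily large factor, because it never steers.

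\subsection{Related Work}

\paragraph{Experiment Design for Control}
The bounds of \cite{wsj21,wsj23,lzpm}, and the lower bound for partially observed linear systems in \cite{fragility}, assume a correct parametric model. The advantage of closed-loop identification shown in \cite{hgd} also concerns variance errors. Guarantees for misspecified models, such as \cite{rb,lrm}, contain an approximation term that does not vanish with the data. Measured gradients remove this term in iterative feedback tuning \cite{ift} and modifier adaptation \cite{mcb}. We use the latter as a first stage.

\paragraph{Nonparametric Estimation}
The exponent $(s-1)/s$ is that of Polyak and Tsybakov \cite{pt} for optimization from noisy function values; see also \cite{apt}. Kallus and Uehara \cite{ku} estimate gradients of deterministic policies from a fixed behavior policy, using kernels and doubly robust corrections. Our exact constant relies on the link between estimation and optimal recovery \cite{donoho}, which is known to give sharp answers at high confidence \cite{korostelev}, and on the duality between differentiation formulas and Kolmogorov's inequality \cite{stechkin,kolmogorov}. The lower bounds adapt Bakhvalov's argument against adaptation \cite{bakhvalov} and the equivalence theorem of optimal design \cite{kw}. To our knowledge, the design criterion and the instance-wise upper and lower bounds in terms of it are new.

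\medskip\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix or tensor. For a matrix, $\|\cdot\|_p$ is the Schatten $p$-norm. The variable $\chi_k$ is the length of a standard Gaussian vector in $\R^k$. Constants $c,C$ may depend on the problem data and on fixed tuning parameters, but not on $N$, $\eps$ or the residual. Constants $c_s,C_s$ depend only on $s$.

\section{Problem Formulation}

Write $Z_t=(t,X_t)$. The plant starts at $X_1=0$ and obeys
\begin{equation}\label{eq:plant}
X_{t+1}=f(Z_t,U_t)+g(Z_t,U_t)+W_t,\qquad t=1,\dots,T,
\end{equation}
with $X_t\in\R^{d_X}$, $U_t\in\R^{d_U}$ and independent $W_t\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. The model $f$ is known. It may be, for example, the least squares fit produced by the method of \cite{lzpm}. The residual $g$ is unknown.

The controllers are feedback laws $U_t=\pi^\theta(Z_t)$, with $\theta$ in a closed ball $\Theta\subset\R^{d_\theta}$. For known stage costs, the cost and excess cost of $\pi^\theta$ on \eqref{eq:plant} are
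\[
J(\theta,g)=\E\Big[\sum_{t=1}^Tc_t(X_t,U_t)+c_{T+1}(X_{T+1})\Big],\qquad \cE(\theta,g)=J(\theta,g)-\min_\Theta J(\cdot,g).
\]
The exploration class $\Pexp$ consists of all causal randomized policies with inputs in a given Borel set $\mathcal U$. A learner plays $N$ episodes, choosing each policy in light of the earlier trajectories, and returns $\hat\theta\in\Theta$.

\subsection{Assumptions}

Fix an integer $s\ge2$ and put $\alpha=1-1/s$. All maps are Borel. No further regularity in the state is required.

\begin{assumption}[Smoothness in the input]\label{a:smooth}
The model $f$ is $C^s$ in $u$, with uniformly bounded derivatives of orders $0,\dots,s$. The controller is $C^s$ in $\theta$, with uniformly bounded derivatives of orders $1,\dots,s$. The costs $c_t(x,\pi^\theta(t,x))$ and $c_{T+1}(x)$ are $C^s$ in $\theta$, with derivatives of orders $0,\dots,s$ bounded by $Ce^{C|x|}$. The set $\mathcal U$ contains a ball of fixed radius around every $\pi^\theta(z)$.
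\end{assumption}

\begin{assumption}[Nondegenerate optimum]\label{a:opt}
The function $J(\cdot,0)$ has a unique minimizer $\theta^\star$, which is interior to $\Theta$, and $H=\nabla^2J(\theta^\star,0)\succ0$.
\end{assumption}

Run $\pi^\theta$ on the model. Let $\rho^\theta$ be the sum of the laws of $Z_1,\dots,Z_T$, let $V_t^\theta$ be the cost-to-go, and define the costate at $z=(t,x)$ by
\[
\lambda^\theta(z)=\sigma^{-2}\,\E\big[V^\theta_{t+1}\big(f(z,\pi^\theta(z))+W_t\big)W_t\big].
\]
At $\theta=\theta^\star$ we write $\pi^\star$, $\rho$ and $\lambda$.

\subsection{Model Error}

Residuals are $C^s$ in $u$. We measure them uniformly and in mean square:
\[
\|g\|_{C^s}=\max_{0\le j\le s}\sup_{z,u}\|D_u^jg(z,u)\|,\qquad [g]^2=\int\sup_u\|D_u^sg(z,u)\|^2\,d\rho(z).
\]
The main result concerns the class
\[
\cG_\eps=\{g:\ [g]\le\eps,\ \|g\|_{C^s}\le\eps^{2/3}\}.
\]
The second constraint keeps the plant close to the model and does not enter the answer. The learner knows $\eps$ and $s$.

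Let $\mathsf R(N,\eps,\delta)$ be the infimum of all $a$ for which some learner satisfies $\Pb_g(\cE(\hat\theta,g)>a)\le\delta$ for every $g\in\cG_\eps$. Put
\[
r=\eps^{1/s}(\sigma/\sqrt N)^{\alpha}.
\]
Denote by $\mathsf R^-(\delta)$ and $\mathsf R^+(\delta)$ the lower and upper limits of $\mathsf R(N,\eps,\delta)/r^2$ as
\begin{equation}\label{eq:regime}
\eps\to0,\qquad N\eps^2\to\infty .
\end{equation}
The second condition says that the model error exceeds the parametric sampling error. No other relation between $N$ and $\eps$ is imposed. In particular, $N$ may tend to infinity first.

\section{Proposed Algorithm and Main Result}

To first order, the residual changes the cost by $\int\lambda^\theta(z)^\top g(z,\pi^\theta(z))\,d\rho^\theta$. The gradient of this expression involves the slope $D_ug$ along the graph of the controller. The importance of that slope at $z$ is measured by the $d_\theta\times d_U$ matrix
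\[
A(z)=|\lambda(z)|\,H^{-1/2}D_\theta\pi^{\theta^\star}(z)^\top .
\]
Only inputs close to the graph determine the slope accurately, which suggests the following criterion.

\begin{definition}[Design value]
Run $\pi\in\Pexp$ on the model, and call step $t$ a \emph{probe} if $U_t=\pi^\star(Z_t)$. The \emph{probing density} $q^\pi$ is the density of $\sum_t\Pb(Z_t\in\cdot\,,\ \text{step $t$ is a probe})$ with respect to $\rho$. Set
\begin{equation}\label{eq:design}
\Gamma(q)=\int A(z)A(z)^\top q(z)^{-\alpha}\,d\rho(z),\qquad \cD_p=\inf_{\pi\in\Pexp}\|\Gamma(q^\pi)\|_p .
\end{equation}
The integral is over $\{A\ne0\}$, and the norm is infinite if it diverges.
\end{definition}

Mixing policies averages their probing densities, so \eqref{eq:design} is a convex problem in $q$. Its value is finite because $q^{\pi^\star}=1$.

We also need Kolmogorov's theorem \cite{kolmogorov}. For bounded $\psi\in C^s(\R)$ with bounded $s$th derivative, the best constant in
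\begin{equation}\label{eq:LK}
\|\psi'\|_\infty\le K_s\|\psi\|_\infty^{\alpha}\|\psi^{(s)}\|_\infty^{1/s}
\end{equation}
is $K_s=F_{s-1}/F_s^{\alpha}\in[1,\pi/2]$, where $F_j=\frac4\pi\sum_{i\ge0}\big((-1)^i/(2i+1)\big)^{j+1}$. In particular, $K_2=\sqrt2$ and $K_3=(9/8)^{1/3}$.

\begin{theorem}[Main Result]\label{thm:main}
Let Assumptions \ref{a:smooth} and \ref{a:opt} hold.
\begin{enumerate}
\item[(a)] For $\delta\in(0,1/4]$, put $\cD(\delta)=\cD_{s/(s-1)}+\cD_\infty\log^\alpha(1/\delta)$. Then
\[
c_s\,\cD(\delta)\le\mathsf R^-(\delta)\le\mathsf R^+(\delta)\le C_s\,d_U\log(2d_\theta)\,\cD(\delta).
\]
\item[(b)] At high confidence,
\[
\frac{K_s^2}2\cD_\infty\le\liminf_{\delta\to0}\frac{\mathsf R^-(\delta)}{(2\log\frac1\delta)^\alpha}\le\limsup_{\delta\to0}\frac{\mathsf R^+(\delta)}{(2\log\frac1\delta)^\alpha}\le d_U\frac{K_s^2}2\cD_\infty .
\]
\end{enumerate}
\end{theorem}

For a single input, part (b) identifies the leading term of the optimal excess cost as
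\[
\frac{K_s^2}{2}\,\inf_{\pi\in\Pexp}\|\Gamma(q^\pi)\|\ \eps^{2/s}\Big(\frac{2\sigma^2\log(1/\delta)}{N}\Big)^{1-1/s}.
\]
Part (a) is the counterpart of the trace and operator norm terms in the parametric bound of \cite{lzpm}. The trace becomes a Schatten norm, and the Fisher information is replaced by the probing density. The state dimension does not affect the exponent.

The next result holds at finite $N$ and explains why only probes count.

\begin{theorem}[The closed loop is necessary]\label{thm:finite}
Under the same assumptions, there is $\eps_0>0$ such that the following hold for $0<\eps\le\eps_0$ and all $N\ge1$.
\begin{enumerate}
\item[(a)] Some learner has $\E_g\cE(\hat\theta,g)\le C(\eps^{2/s}N^{-\alpha}+N^{-1})$ whenever $\|g\|_{C^s}\le\eps$.
\item[(b)] Fix a Borel set $E$ with $\int_E\|A\|^2d\rho>0$. Run any learner on the model, and let $p_N(h)$ be its mean number of steps per episode with $Z_t\in E$ and $|U_t-\pi^\star(Z_t)|\le h$. If $h\le1$ and $N\eps^2h^{2s}p_N(h)\le c$, then
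\[
\sup_{\|g\|_{C^s}\le\eps}\E_g\cE(\hat\theta,g)\ge c\,\eps^2h^{2s-2}.
\]
The constant $c>0$ does not depend on the learner.
\end{enumerate}
\end{theorem}

Suppose that $A$ is not almost everywhere zero and $N\eps^2\ge1$. Since $p_N\le T$, part (b) shows that the rate in (a) is optimal. It also shows that a learner attaining this rate has $p_N(h)\ge c$ at $h=C(N\eps^2)^{-1/(2s)}$, once $N\eps^2$ is large.

By contrast, an experiment with $p_N(h)\le Ch^{d_U}$ has worst-case excess cost at least
\[
c\,\eps^2(N\eps^2)^{-(2s-2)/(2s+d_U)},
\]
which is polynomially slower, whatever the estimator. This applies when Gaussian noise of fixed variance is added to all inputs. It also applies to open-loop input sequences, even when redesigned after each episode, if $E$ can be taken as a closed ball of states at a time $t\ge2$ on which $\pi^\star$ is $C^1$ with Jacobian of rank $d_U$. Indeed, $X_t$ then has a bounded density given the inputs, and the matching states have volume $O(h^{d_U})$.

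\subsection{The Algorithm}

The dither comes from the dual form of \eqref{eq:LK}.

\begin{lemma}\label{lem:kernel}
For $K>K_s$ and $n\ge1$, there is a bounded random pair $(\xi,k)\in\R^n\times\R^n$ with $\E kk^\top\preceq n\alpha^2K^2I$ such that, for all $h>0$ and all scalar $C^s$ functions $\psi$,
\[
\big|h^{-1}\E[k\,\psi(h\xi)]-\nabla\psi(0)\big|\le\frac{\sqrt n\,K}{s}\,h^{s-1}\sup_{|v|\le Ch}\|D^s\psi(v)\| .
\]
\end{lemma}

For $n=1$ and $s\in\{2,3\}$, a suitably scaled central difference has these properties with $K=K_s$. In these cases a binary dither attains the exact constant.

Let $\cB$ be a closed ball around $\theta^\star$, inside the interior of $\Theta$, on which $\nabla^2J(\cdot,0)\succeq H/2$. Define
\[
\Delta_g(\theta)=J(\theta,g)-J(\theta,0),\qquad S(y)=\operatorname*{argmin}_{\theta\in\cB}\{J(\theta,0)+y^\top\theta\}.
\]
Thus $S(0)$ is the certainty equivalent controller. For small $g$, the true optimum $\theta_g$ equals $S(y_g)$, where $y_g=\nabla\Delta_g(\theta_g)$. Algorithm \ref{alg} estimates $y_g$. We ignore the rounding of episode counts.

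\begin{algorithm}[ht]
\caption{\texttt{Probe-or-Steer}$(\pi,N,\eps,\tau,\gamma)$}\label{alg}
\begin{algorithmic}[1]
\State Replace $\pi$ by the mixture $(1-\gamma)\pi+\gamma\pi^\star$, with probing density $q\ge\gamma$. Set
\[h=\big(\tau\sigma/(\eps\sqrt N)\big)^{1/s},\qquad h(z)=h\,q(z)^{-1/(2s)}.\]
\State Run the learner of Theorem \ref{thm:finite}(a), with radius $\eps^{2/3}$, for $\gamma N$ episodes. Call its output $\theta_1\in\cB$.
\State Define the experiment $\tilde\pi$ as follows. Feed $\pi$ the observed states and its own proposed inputs. If it proposes $\pi^\star(Z_t)$, set $B_t=1$ and apply $\pi^{\theta_1}(Z_t)+h(Z_t)\xi_t$, where $(\xi_t,k_t)$ is a fresh pair from Lemma \ref{lem:kernel} with $n=d_U$ and $K=K_s+\gamma$. Otherwise set $B_t=0$ and apply the proposed input.
\State Write $\nu_g=\sum_t\Pb_g(Z_t\in\cdot\,,B_t=1)$ under $\tilde\pi$. From the model, compute $w^\theta=\lambda^\theta\,d\rho^\theta/d\nu_0$.
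\State Play $\tilde\pi$ for $(1-3\gamma)N$ episodes. Let $\hat G_2$ be the average over episodes of
\begin{equation}\label{eq:stat}
\sum_{t=1}^T\frac{B_t}{h(Z_t)}\,D_\theta\pi^{\theta_1}(Z_t)^\top k_t\ w^{\theta_1}(Z_t)^\top\big(X_{t+1}-f(Z_t,U_t)\big).
\end{equation}
\State Use $2\gamma N$ episodes to compute the corrections $\hat G_0,\hat G_1$ of Appendix \ref{app:sharp}, Step 3.
\State \textbf{Return} $\hat y=\hat G_0+\hat G_1+\hat G_2$ and $\hat\theta=S(\hat y)$.
\end{algorithmic}
\end{algorithm}

\section{Proof Sketch}

The appendices contain complete proofs. There are three main steps.

\begin{enumerate}
\item With the amplitude $h(z)$, the bias and covariance of \eqref{eq:stat} are both controlled by the one matrix $\Gamma(q)$. Balancing them gives the upper bound in (b). Using a different amplitude for each dyadic block of eigenvectors gives the Schatten norm in (a).

\item The weights $w^\theta$ come from the wrong model. They leave an error quadratic in $g$, which does not decrease with $N$ and may be far larger than $r$. We cannot remove it by learning $g$, which has no regularity in the state. This error is, however, the gradient of a function of $\theta$ that can be sampled without bias, and whose $s$th derivative is $o(\eps)$. A small share of the episodes therefore estimates it to accuracy $o(r)$.

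\item For the lower bounds, we hide a residual in a thin tube around the graph of $\pi^\star$. A learner's visits to the tube approximate a feasible probing density. For (b), we place a near-extremal function of \eqref{eq:LK} in the direction this density covers worst. For (a), we perturb all directions at once. The optimality condition of \eqref{eq:design} then bounds the information available to any learner.
\end{enumerate}

\section{An Illustrative Example}

Take $T=2$, $\sigma=1$, $\mathcal U=\R$, $b>0$ and the scalar model
\[
X_2=b\sin U_1+W_1,\qquad X_3=\sin U_2+W_2 .
\]
The controller applies $U_1=0$ and $U_2=\theta\mathbf 1\{X_2>b\}$, with $\theta\in[-1,1]$. The total cost is $U_2^2-U_2+X_3$. Then
\[
J(\theta,0)=\Pb(W_1>b)\,(\theta^2-\theta+\sin\theta),
\]
so $\theta^\star=0$ and $H=2\Pb(W_1>b)$. The weight $A$ equals $H^{-1/2}$ at $t=2$, $x>b$, and vanishes elsewhere.

Experimenting in the deployed loop gives $\Gamma(1)=1/2$. Steering with $\sin U_1=1$ and then probing gives $q=e^{bx-b^2/2}$ at $t=2$, and hence $\Gamma(q)\le\frac12e^{-\alpha b^2/2}$. The gain from steering is unbounded in $b$.

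\section{Conclusions}

When model error dominates sampling error, the optimal experiment for control is described by \eqref{eq:design}. Several limitations remain. The instance-wise constants are asymptotic, and they are exact only for one input at high confidence. We do not know whether the factor $d_U\log(2d_\theta)$ can be removed by refining the criterion. We have also assumed that $\eps$ and $s$ are known, that the state is observed, and that the inputs are constrained only pointwise.

\appendix

\section{Preliminary Results}

\subsection{Perturbation of the Cost}

Assume $\|g\|_{C^s}\le1$. Under the \emph{reference law}, $X_1=0$, the later states are independent $\mathcal N(0,\sigma^2I)$, and the policy generates inputs from these states and its private randomness. Let $m$ be the sum of the reference laws of $Z_1,\dots,Z_T$. The law of an episode on the plant has reference density
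\begin{equation}\label{eq:lik}
\prod_{t=1}^T\exp\Big(\frac{X_{t+1}^\top\mu_t-|\mu_t|^2/2}{\sigma^2}\Big),\qquad \mu_t=(f+g)(Z_t,U_t).
\end{equation}

Call a function \emph{tame} if it is bounded by $C\exp(C\sum_t|x_t|)$, the sum being over its state arguments. Tame functions have bounded moments of every order under every policy. Products and partial reference expectations of tame functions are tame. Since the $\mu_t$ are bounded, \eqref{eq:lik} and its derivatives in the $\mu_t$ are tame. We use two consequences.

\begin{enumerate}
\item[(F1)] Under any policy, the $m$-density of $\sum_t\Pb(Z_t\in\cdot)$ and its reciprocal are tame. Indeed, for $t\ge2$ the law of $X_t$ is a mixture of Gaussians with bounded means. In particular, the $q^\pi$ are uniformly tame.
\item[(F2)] Regard two experiments as functions of the states and the private randomness. Suppose that they mark the same steps, by a causal rule, and that their means $\mu_t$ differ by at most $a$. Then the $m$-densities of $\sum_t\Pb(Z_t\in\cdot\,,\ t\text{ is marked})$ differ by at most $a$ times a tame function. To see this, apply the mean value theorem to the first $t-1$ factors of \eqref{eq:lik} and integrate out everything except $X_t$.
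\end{enumerate}

\begin{lemma}\label{lem:expand}
The function $A$ is bounded, and $\lambda^\theta\,d\rho^\theta/dm$ has tame $\theta$-derivatives up to order $s$. The derivatives up to order $s$ of
\[
\Delta_g(\theta)\qquad\text{and}\qquad\Delta_g(\theta)-\int\lambda^\theta(z)^\top g(z,\pi^\theta(z))\,d\rho^\theta
\]
are bounded by $C\|g\|_{C^s}$ and $C\|g\|_{C^s}^2$, respectively. If $g(z,\pi^\star(z))=0$ for all $z$, then
\begin{equation}\label{eq:exact}
\nabla J(\theta^\star,g)=\int D_\theta\pi^{\theta^\star}(z)^\top D_ug(z,\pi^\star(z))^\top\lambda(z)\,d\rho .
\end{equation}
\end{lemma}

\begin{proof}
For $a\in[0,1]$, write $J(\theta,ag)$ as the reference expectation of the total cost times \eqref{eq:lik}. Tameness permits differentiation under the expectation. Each derivative in $a$ contributes one factor $g(z,\pi^\theta(z))$, whose $\theta$-derivatives up to order $s$ are $O(\|g\|_{C^s})$.

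At $a=0$, the first derivative is the model expectation of the total cost times $\sum_tW_t^\top g(Z_t,U_t)/\sigma^2$. Conditioning on the past at each $t$ turns this into the displayed integral. Taylor's formula in $a$ gives both bounds.

The same representation applies to $V_t^\theta$, $\lambda^\theta$ and $d\rho^\theta/dm$. Since $V^\theta_{t+1}$ is tame and $f$ is bounded, $\lambda^\theta$ and $A$ are bounded.

Finally, suppose that $g$ vanishes on the graph of $\pi^\star$. At $\theta^\star$ the means $\mu_t$ are those of the model, and their $\theta$-derivatives gain the term $D_ug\,D_\theta\pi$. Differentiating \eqref{eq:lik} and using $\nabla J(\theta^\star,0)=0$ gives \eqref{eq:exact}.
\end{proof}

\begin{lemma}\label{lem:opt}
The map $S$ is Lipschitz. For small $\|g\|_{C^s}$, the minimizer $\theta_g$ of $J(\cdot,g)$ is unique and equals $S(y_g)$. Moreover,
\[
c|\theta-\theta_g|^2\le\cE(\theta,g)\le C|\theta-\theta_g|^2\ \text{ on }\Theta,\qquad |\theta_g-\theta^\star|\ge c|\nabla J(\theta^\star,g)| .
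\]
As $\|g\|_{C^s}\to0$, $\theta\to\theta^\star$ and $y\to0$,
\begin{align}
\theta_g-\theta^\star&=-(H^{-1}+o(1))\nabla J(\theta^\star,g),\label{eq:shift}\\
\cE(\theta,g)&=(\tfrac12+o(1))\,|H^{1/2}(\theta-\theta_g)|^2,\label{eq:quad}\\
\cE(S(y),g)&=(\tfrac12+o(1))\,|H^{-1/2}(y-y_g)|^2.\label{eq:quady}
\end{align}
\end{lemma}

\begin{proof}
Strong convexity on $\cB$ makes $S$ Lipschitz. By Lemma \ref{lem:expand}, $J(\cdot,g)\to J(\cdot,0)$ in $C^2(\Theta)$. Compactness and Assumption \ref{a:opt} imply that the minimizers converge to $\theta^\star$, that $J(\cdot,g)$ is strongly convex on $\cB$, and that $\cE\ge c$ outside $\cB$. The condition $\nabla J(\theta_g,0)+y_g=0$ gives $\theta_g=S(y_g)$. Taylor's formula gives the inequalities, \eqref{eq:shift} and \eqref{eq:quad}. Near zero, $S$ is the $C^1$ inverse of $-\nabla J(\cdot,0)$, with $DS(0)=-H^{-1}$. This gives \eqref{eq:quady}.
\end{proof}

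\subsection{Differentiation from Noisy Values}

Fix a smooth cutoff $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $\ell\ge1$ and $\psi\in C^s[-\ell,\ell]$. By interpolation on unit intervals, all intermediate derivatives of $\psi$ are bounded by $C_s(\|\psi\|_\infty+\|\psi^{(s)}\|_\infty)$. Apply \eqref{eq:LK} and the weighted AM--GM inequality to $\psi(v)\varphi(2|v|/\ell)$. For $\ell$ large, depending only on $s$ and $K$, we obtain
\[
|\psi'(0)|\le K\big(\alpha\|\psi\|_\infty+s^{-1}\|\psi^{(s)}\|_\infty\big).
\]
Apply the Hahn--Banach and Riesz theorems to the subspace of pairs $(\psi,\psi^{(s)})$ in $C[-\ell,\ell]^2$. They give signed measures with total variations $\|\kappa\|\le\alpha K$ and $\|\kappa'\|\le K/s$ such that
\[
\psi'(0)=\int\psi\,d\kappa+\int\psi^{(s)}\,d\kappa' .
\]
Draw $v\sim|\kappa|/\|\kappa\|$ and an independent uniform coordinate vector $e\in\R^n$. Put $\xi=ve$ and $k=n\|\kappa\|\frac{d\kappa}{d|\kappa|}(v)\,e$. Then $\E kk^\top=n\|\kappa\|^2I$. By the last identity, each coordinate of the bias is at most $(K/s)h^{s-1}\sup\|D^s\psi\|$.
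\end{proof}

\begin{lemma}\label{lem:grad}
Let $F:\Theta\to\R$ satisfy $\|D^sF\|\le\Lambda$, with $\Lambda$ known. Suppose that $F$ can be sampled without bias at any point, with second moment at most $C$. For $\theta\in\cB$, $n$ samples give an estimate of $\nabla F(\theta)$ with root mean square error at most $C(\Lambda^{1/s}n^{-\alpha/2}+n^{-1/2})$.
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:kernel} in dimension $d_\theta$. Average $k/h$ times a sample of $F(\theta+h\xi)$. The bias is at most $C\Lambda h^{s-1}$ and the standard deviation is at most $C/(h\sqrt n)$. Take $h=\min\{h_0,(\Lambda\sqrt n)^{-1/s}\}$, where the constant $h_0$ keeps all queries in $\Theta$.
\end{proof}

\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem \ref{thm:finite}(a)}

The realized cost of $\pi^\theta$, minus $J(\theta,0)$, is an unbiased sample of $\Delta_g(\theta)$. Start at $\theta^{(0)}=\theta^\star$. In round $j$, estimate $\nabla\Delta_g(\theta^{(j)})$ from $2^j$ episodes by Lemma \ref{lem:grad}, and apply $S$ to obtain $\theta^{(j+1)}$.

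Let $a_j$ be the root mean square of $|\theta^{(j)}-\theta_g|$. Since $\theta_g=S(\nabla\Delta_g(\theta_g))$ and $\|\nabla^2\Delta_g\|\le C\eps$,
\[
a_{j+1}\le C\eps\,a_j+C\big(\eps^{1/s}2^{-j\alpha/2}+2^{-j/2}\big).
\]
Choose $\eps_0$ so that the coefficient of $a_j$ is at most $1/2$. Induction gives $a_j\le C(\eps^{1/s}2^{-j\alpha/2}+2^{-j/2})$. Return the last iterate that the budget permits, and apply Lemma \ref{lem:opt}. \qed

\subsection{Analysis of Algorithm \ref{alg}}\label{app:sharp}

\begin{proposition}\label{prop:upper}
Fix $\pi$ with $\Gamma=\Gamma(q^\pi)$ finite, and fix $\tau,\eta>0$. For sufficiently small fixed $\gamma>0$, the following holds along every sequence satisfying \eqref{eq:regime} with $g\in\cG_\eps$. We have $\hat y-y_g=O_P(r)$, and for every orthogonal projection $P$,
\[
\limsup\Pb_g\Big(|PH^{-1/2}(\hat y-y_g)|>\big(\sqrt{d_U}K_s\tau^\alpha\|P\Gamma P\|^{1/2}+\eta\big)r\Big)\le\Pb(\chi_{\operatorname{rank}P}>\tau).
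\]
\end{proposition}

\begin{proof}
Put $\bar\eps=\eps^{2/3}$. Under \eqref{eq:regime} we have $h\to0$ and $N^{-1/2}=o(r)$. Also,
\begin{equation}\label{eq:scales}
\eps h^{s-1}=\tau^\alpha r,\qquad \sigma/(h\sqrt N)=\tau^{-1/s}r .
\end{equation}
Since $h(z)\le Ch$, the dithered inputs eventually lie in $\mathcal U$.

\medskip\noindent\textbf{Step 1: Localization.}
The preceding proof gives $|\theta_1-\theta_g|=O_P(\bar\eps^{1/s}N^{-\alpha/2}+N^{-1/2})$. Because $\bar\eps^{1+1/s}=o(\eps^{1/s})$,
\[
|\nabla\Delta_g(\theta_1)-y_g|\le C\bar\eps\,|\theta_1-\theta_g|=o_P(r).
\]
It remains to estimate $\nabla\Delta_g(\theta_1)$. The later episodes are fresh and $\theta_1\to\theta^\star$ in probability. We may therefore condition on $\theta_1$ and treat it as a deterministic sequence tending to $\theta^\star$.

\medskip\noindent\textbf{Step 2: The weights.}
With probability at least $\gamma$, the policy probes at every step regardless of the states. By (F1), $dm/d\nu_0$ is tame. Hence $w^\theta$ has tame $\theta$-derivatives up to order $s$.

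The policies $\pi$ and $\tilde\pi$ mark the same steps, and their inputs differ by $O(h+|\theta_1-\theta^\star|)$. By (F2) and $q\ge\gamma$, each of
\begin{equation}\label{eq:conv}
d\nu_g/d\rho-q,\qquad w^{\theta_1}-\lambda/q,\qquad D_\theta\pi^{\theta_1}-D_\theta\pi^{\theta^\star}
\end{equation}
is $o(1)$ times a tame function. Also by (F2), $d(\nu_g-\nu_0)/dm$ is at most $\bar\eps$ times a tame function.

\medskip\noindent\textbf{Step 3: The corrections.}
Keep the experiment $\tilde\pi$ fixed, and define
\[
L(\theta)=\int w^\theta(z)^\top g(z,\pi^\theta(z))\,d\nu_g,\qquad F=\Delta_g-L .
\]
With $\nu_0$ in place of $\nu_g$, $L$ is exactly the first-order term in Lemma \ref{lem:expand}. By Step 2, this replacement changes the derivatives of $L$ up to order $s$ by $O(\bar\eps^2)$. Thus $\|D^sF\|\le C\bar\eps^2=o(\eps)$. Now $\nabla\Delta_g(\theta_1)=G_0+G_1+G_2$, where
\[
G_0=\nabla F(\theta_1),\qquad G_1=\int(D_\theta w^{\theta_1})^\top g\,d\nu_g,\qquad G_2=\int(D_\theta\pi^{\theta_1})^\top(D_ug)^\top w^{\theta_1}\,d\nu_g .
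\]
Here $g$ and $D_ug$ are evaluated at $(z,\pi^{\theta_1}(z))$.

A \emph{test episode at $\theta$} draws $t$ uniformly, follows $\tilde\pi$ until $B_t$ is determined, and then applies $U_t=\pi^\theta(Z_t)$. Put $Y=TB_t(X_{t+1}-f(Z_t,U_t))$. Then $w^\theta(Z_t)^\top Y$ is an unbiased sample of $L(\theta)$ with bounded second moment. One test episode and one episode of $\pi^\theta$ therefore sample $F(\theta)$.

Let $\hat G_0$ be the estimate of Lemma \ref{lem:grad} from $\gamma N$ episodes. Its error is
\[
O_P\big(\bar\eps^{2/s}N^{-\alpha/2}+N^{-1/2}\big)=o_P(r).
\]
Let $\hat G_1$ be the average of $D_\theta w^{\theta_1}(Z_t)^\top Y$ over $\gamma N$ test episodes at $\theta_1$. It is unbiased for $G_1$, with error $O_P(N^{-1/2})=o_P(r)$.

\medskip\noindent\textbf{Step 4: Bias of $\hat G_2$.}
At a probe, condition on the past and apply Lemma \ref{lem:kernel} to $v\mapsto w^{\theta_1}(z)^\top g(z,\pi^{\theta_1}(z)+v)$. Uniformly over unit vectors $e$,
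\begin{align*}
|e^\top H^{-1/2}(\E\hat G_2-G_2)|
&\le\frac{\sqrt{d_U}K}{s}h^{s-1}\int|D_\theta\pi^{\theta_1}H^{-1/2}e|\,|w^{\theta_1}|\,q^{-\alpha/2}\sup_u\|D_u^sg\|\,d\nu_g\\
&\le\frac{\sqrt{d_U}K}{s}\,\tau^\alpha r\,\Big(\sqrt{e^\top\Gamma(q)e}+o(1)\Big).
\end{align*}
The second line uses Cauchy--Schwarz in $L^2(\rho)$, the bound $[g]\le\eps$, \eqref{eq:conv} and \eqref{eq:scales}.

\medskip\noindent\textbf{Step 5: Fluctuations of $\hat G_2$.}
Multiply \eqref{eq:stat} by $hH^{-1/2}$ and write $X_{t+1}-f=g+W_t$. The part containing $g$ has $L^2$ norm $O(\bar\eps)$. Its contribution to $\hat G_2-\E\hat G_2$ is therefore $o_P(r)$.

The part containing $W_t$ is a sum of martingale differences, with bounded fourth moment. By \eqref{eq:conv}, its covariance converges to
\[
\sigma^2\int A\,\E[kk^\top]A^\top q^{1/s-1}\,d\rho\preceq d_U\alpha^2K^2\sigma^2\,\Gamma(q).
\]
By Lyapunov's central limit theorem and \eqref{eq:scales}, $H^{-1/2}(\hat G_2-\E\hat G_2)/r$ converges to a centered Gaussian with covariance at most
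\[
(1-3\gamma)^{-1}d_U\alpha^2K^2\tau^{-2/s}\,\Gamma(q).
\]
Except with probability $\Pb(\chi_{\operatorname{rank}P}>\tau)$, the projection of this Gaussian has length at most
\[
(1-3\gamma)^{-1/2}\sqrt{d_U}\,\alpha K\tau^\alpha\|P\Gamma(q)P\|^{1/2}.
\]
Add the bias from Step 4. Since $\alpha+1/s=1$, $K=K_s+\gamma$ and $\Gamma(q)\preceq(1-\gamma)^{-\alpha}\Gamma$, the claim follows for small $\gamma$.
\end{proof}

The proposition holds along every sequence of residuals, so it holds uniformly over $\cG_\eps$.

\subsection{Upper Bounds in Theorem \ref{thm:main}}

For (b), take $P=I$ and $\tau=\sqrt{d_\theta}+\sqrt{2\log(2/\delta)}$. Gaussian concentration gives $\Pb(\chi_{d_\theta}>\tau)\le\delta/2$. Apply \eqref{eq:quady}, let $\eta\to0$, and optimize $\pi$. This yields
\[
\mathsf R^+(\delta)\le\tfrac12d_UK_s^2\tau^{2\alpha}\cD_\infty .
\]
As $\delta\to0$, $\tau^2\sim2\log(1/\delta)$.

For (a), let $\pi$ be the equal mixture of near-minimizers for $\cD_{1/\alpha}$ and $\cD_\infty$. Each of these two norms of $\Gamma=\Gamma(q^\pi)$ is at most twice its infimum, up to an arbitrarily small error. Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\Gamma$, and put $k_0=\lceil\log(1/\delta)\rceil$.

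Let $P_0$ project onto the eigenvectors with index at most $k_0$. For $j\ge1$, let $P_j$ project onto those with index in $(2^{j-1}k_0,2^jk_0]$. There are $M\le2+\log_2d_\theta$ nonempty blocks. Choose $\tau_j$ as a large universal multiple of $\sqrt{2^jk_0}$, so that $\Pb(\chi_{2^jk_0}>\tau_j)\le2^{-j-2}\delta$.

For each block, run Algorithm \ref{alg} with parameter $\tau_j$ and $N/M$ episodes, obtaining $\hat y_j$. Return $S(\hat y)$, where $\hat y=H^{1/2}\sum_jP_jH^{-1/2}\hat y_j$. Proposition \ref{prop:upper}, a union bound and \eqref{eq:quady} give
\[
\mathsf R^+(\delta)\le C_sd_UM^\alpha\Big(k_0^\alpha\beta_1+\sum_{j=1}^{M-1}(2^{j-1}k_0)^\alpha\beta_{2^{j-1}k_0}\Big).
\]
Since the eigenvalues decrease, $\sum_{j\ge1}2^{j-1}k_0\,\beta_{2^{j-1}k_0}^{1/\alpha}\le2\sum_i\beta_i^{1/\alpha}$. By H\"older's inequality, the sum in the display is at most $2M^{1/s}\|\Gamma\|_{1/\alpha}$. This proves the upper bound in (a). \qed

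\section{Proofs of the Lower Bounds}

\subsection{Two Reductions}

\begin{lemma}[Rounding]\label{lem:round}
Run any learner on the plant with residual $g$. Let $\bar q$ be the $\rho$-density of
\[
\sum_t\Pb_g\big(Z_t\in\cdot\,,\ |U_t-\pi^\star(Z_t)|\le a\big),
\]
averaged over the $N$ episodes. There is $\pi\in\Pexp$ with $\|\bar q-q^\pi\|_{L^1(\rho)}\le C(a+\sup|g|)$, where $C$ does not depend on the learner.
\end{lemma}

\begin{proof}
Let $\pi$ draw an episode index uniformly and privately simulate the earlier episodes with residual $g$. It then follows the learner's policy for that episode. It replaces each input within $a$ of $\pi^\star(Z_t)$ by $\pi^\star(Z_t)$, while reporting the original input to the learner. Its probes are exactly these steps, so (F2) applies.
\end{proof}

For $\eta>0$, the function $(q^\pi+\eta)/(1+\eta)$ is the probing density of a mixture of $\pi$ and $\pi^\star$. Hence
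\begin{equation}\label{eq:reg}
\|\Gamma(q^\pi+\eta)\|_p\ge(1+\eta)^{-\alpha}\cD_p .
\end{equation}
Since $A$ is bounded, $q\mapsto\Gamma(q+\eta)$ is Lipschitz on the nonnegative functions in $L^1(\rho)$.

All residuals below have the form
\begin{equation}\label{eq:form}
g(z,u)=\frac{\lambda(z)}{|\lambda(z)|}\,b(z,u-\pi^\star(z)),\qquad b(z,0)=0,
\end{equation}
with $b$ scalar and $g=0$ where $\lambda=0$. By \eqref{eq:exact},
\begin{equation}\label{eq:xg}
x_g:=H^{-1/2}\nabla J(\theta^\star,g)=\int A(z)\nabla_vb(z,0)\,d\rho .
\end{equation}
Put $\hat x=-H^{1/2}(\hat\theta-\theta^\star)$. If $g\in\cG_\eps$ and $x_g=O(r)$, then Lemma \ref{lem:opt} shows that, for fixed $a\ge0$,
\begin{equation}\label{eq:reduce}
\cE(\hat\theta,g)\le ar^2\quad\Longrightarrow\quad|\hat x-x_g|\le(\sqrt{2a}+o(1))\,r .
\end{equation}

\subsection{Lower Bound in Theorem \ref{thm:main}(b)}

We may assume $\cD_\infty>0$. Fix $\eta\in(0,1/10]$, and set
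\[
\tau^2=\frac{2\log(1/\delta)}{1+4\eta},\qquad h=\Big(\frac{\tau\sigma}{\eps\sqrt N}\Big)^{1/s}.
\]

\noindent\textbf{The profile.}
Translate and rescale a near-extremal function of \eqref{eq:LK}, and take its odd part. This gives $\psi$ with $\psi(0)=0$, $|\psi|\le1$, $|\psi^{(s)}|\le1$ and $\psi'(0)\ge K_s-\eta/2$. For a unit vector $n\in\R^{d_U}$, put
\[
\Psi_n(v)=\frac{\psi(n^\top v)\,\varphi(|v|/\ell)}{1+C_s/\ell}.
\]
For large fixed $\ell$, this function has compact support and satisfies $|\Psi_n|\le1$ and $\|D^s\Psi_n\|\le1$. Also $\nabla\Psi_n(0)=K'n$, with $K'\ge K_s-\eta$.

\medskip\noindent\textbf{The residual.}
Fix a learner and run it on the model. Take $\bar q$ from Lemma \ref{lem:round} with $a=\sqrt h$, and put $Q=\bar q+\eta$. Let $e$ be a top unit eigenvector of $\Gamma(Q)$, with eigenvalue $\beta$. By Lemma \ref{lem:round} and \eqref{eq:reg},
\[
\beta\ge(1+\eta)^{-\alpha}\cD_\infty-o(1).
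\]
Define
\[
n(z)=\frac{A(z)^\top e}{|A(z)^\top e|},\qquad \omega(z)=\frac{|A(z)^\top e|\,Q(z)^{-\alpha/2}}{\sqrt\beta},\qquad h(z)=h\,Q(z)^{-1/(2s)} .
\]
Let $g$ be given by \eqref{eq:form} with
\[
b(z,v)=\eps\,\omega(z)\,h(z)^s\,\Psi_{n(z)}(v/h(z)),
\]
and with $b=0$ where $A^\top e=0$. The function $\omega$ is bounded and $\int\omega^2d\rho=1$. Thus $[g]\le\eps$ and $\|g\|_{C^s}\le C\eps$, so eventually $\pm g\in\cG_\eps$. By \eqref{eq:xg} and \eqref{eq:scales}, $x_{-g}=-x_g=O(r)$ and
\begin{equation}\label{eq:sep}
e^\top x_g=K'\eps h^{s-1}\sqrt\beta=K'\tau^\alpha\sqrt\beta\,r .
\end{equation}

\noindent\textbf{Change of measure.}
Put $I=\sigma^{-2}\sum|g(Z_t,U_t)|^2$ and $M=\sigma^{-2}\sum g(Z_t,U_t)^\top W_t$, with sums over all steps of all episodes. Under $\Pb_0$, the log-likelihood ratio of $\pm g$ is $\pm M-I/2$. For small $h$, the residual vanishes unless $|u-\pi^\star(z)|\le\sqrt h$. Therefore
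\[
\E_0M^2=\E_0I\le\frac{N\eps^2h^{2s}}{\sigma^2}\int\omega^2\,\frac{\bar q}{Q}\,d\rho\le\tau^2 .
\]
By Markov's and Chebyshev's inequalities, the event $\{I\le(1+\eta)\tau^2,\ |M|\le\eta\tau^2\}$ has $\Pb_0$-probability at least $\eta/(1+\eta)-(\eta\tau)^{-2}$. This is at least $\eta/4$ for small $\delta$. On this event, both likelihood ratios are at least $e^{-(1+3\eta)\tau^2/2}$.

The two events $\{|\hat x\mp x_g|\ge|x_g|\}$ cover the sample space. For one of the signs, it follows that
\[
\Pb_{\pm g}\big(|\hat x-x_{\pm g}|\ge|x_g|\big)\ge\frac\eta8\,\delta^{(1+3\eta)/(1+4\eta)}>\delta,
\]
provided that $\delta\le\delta_0(\eta)$. The threshold $\delta_0(\eta)$ depends only on $\eta$. By \eqref{eq:reduce} and \eqref{eq:sep},
\begin{equation}\label{eq:lowerb}
\mathsf R^-(\delta)\ge\frac{(K_s-\eta)^2}{2}\Big(\frac{2\log(1/\delta)}{(1+\eta)(1+4\eta)}\Big)^\alpha\cD_\infty,\qquad \delta\le\delta_0(\eta).
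\end{equation}
Let $\delta\to0$, and then $\eta\to0$. \qed

\subsection{Lower Bound in Theorem \ref{thm:main}(a)}

It suffices to prove $\mathsf R^-(1/4)\ge c_s\cD_{1/\alpha}$. Indeed, $\mathsf R^-$ is nonincreasing in $\delta$. For $\delta\le\delta_0(1/10)$, \eqref{eq:lowerb} supplies the other term of $\cD(\delta)$. For larger $\delta$, that term is at most a universal multiple of $\cD_{1/\alpha}$. We may assume $\cD_{1/\alpha}>0$.

\medskip\noindent\textbf{The optimality condition.}
By (F1), the probing densities form a bounded convex subset of $L^2(\rho)$. The continuous convex functional $q\mapsto\operatorname{tr}\big(\Gamma(q+1)^{1/\alpha}\big)$ attains its minimum on the closure of this set, at some $q_*$. Put $Q=q_*+1$ and $\Gamma_*=\Gamma(Q)$. By \eqref{eq:reg}, $\|\Gamma_*\|_{1/\alpha}\ge\cD_{1/\alpha}/2$.

Let $\beta_i$ be the positive eigenvalues of $\Gamma_*$, with orthonormal eigenvectors $e_i$. Define
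\[
a_i(z)=\beta_i^{-1/2}Q(z)^{-\alpha/2}A(z)^\top e_i,\qquad \omega_i=\frac{\beta_i^{1/\alpha}}{\sum_j\beta_j^{1/\alpha}} .
\]
The $a_i$ are bounded and orthonormal in $L^2(\rho;\R^{d_U})$. The derivative of the functional at $q_*$ in the direction $q^\pi-q_*$ equals
\[
-\sum_i\beta_i^{1/\alpha}\int|a_i|^2\,\frac{q^\pi-q_*}{Q}\,d\rho .
\]
It is nonnegative, and $q_*\le Q$. Hence
\begin{equation}\label{eq:equiv}
\sum_i\omega_i\int|a_i|^2\,\frac{q^\pi}{Q}\,d\rho\le1\qquad\text{for every }\pi\in\Pexp .
\end{equation}

\noindent\textbf{The residuals.}
Let $\Psi(v)=v\,\varphi(|v|)$. Then $|\Psi|\le2$, and $D^s\Psi$ vanishes outside $\{1<|v|<2\}$. Let $L_s$ be a bound on $\|D^s\Psi\|$ that depends only on $s$. Put $\mu=\sigma/(100\sqrt N)$. Let $h_i$ be the smallest integer power of two with $L_s\mu h_i^{-s}\le\eps\sqrt{\omega_i}$. Under \eqref{eq:regime}, each $h_i\to0$.

For a vector of signs $\zeta$, define $g_\zeta$ by \eqref{eq:form} with
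\[
b(z,v)=\mu\,Q(z)^{-1/2}\sum_i\zeta_i\,a_i(z)^\top\Psi\big(Q(z)^{1/(2s)}v/h_i\big).
\]
At each $(z,v)$, at most one of the distinct scales $h_i$ contributes to $D_v^sb$. Bounding the maximum over scales by a sum, and using orthonormality within each scale, gives
\[
[g_\zeta]^2\le\sum_iL_s^2\mu^2h_i^{-2s}\le\eps^2 .
\]
Since $Q\ge1$, we also have $\|g_\zeta\|_{C^s}\le C\eps$. Thus eventually $g_\zeta\in\cG_\eps$.

By \eqref{eq:xg}, $x_{g_\zeta}=\sum_i\zeta_i(\mu/h_i)\sqrt{\beta_i}\,e_i=O(r)$. Because $\beta_i=\omega_i^\alpha\|\Gamma_*\|_{1/\alpha}$, the choice of $h_i$ gives
\[
\beta_i\mu^2/h_i^2\ge c_s\,\omega_i\,r^2\|\Gamma_*\|_{1/\alpha}.
\]
Let $\hat\zeta_i$ be the sign of $e_i^\top\hat x$, with ties broken arbitrarily. Then
\begin{equation}\label{eq:hamming}
|\hat x-x_{g_\zeta}|^2\ge c_s\,r^2\,\cD_{1/\alpha}\sum_i\omega_i\mathbf 1\{\hat\zeta_i\ne\zeta_i\}.
\end{equation}

\noindent\textbf{The information bound.}
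Let $\zeta^i$ be $\zeta$ with its $i$th sign reversed. Take $\bar q_\zeta$ from Lemma \ref{lem:round}, with residual $g_\zeta$ and $a=2\max_ih_i$. The chain rule for relative entropy gives
\[
\sum_i\omega_i\,\mathrm{KL}(\Pb_\zeta\|\Pb_{\zeta^i})\le\frac{8N\mu^2}{\sigma^2}\sum_i\omega_i\int|a_i|^2\,\frac{\bar q_\zeta}{Q}\,d\rho\le8\cdot10^{-4}+o(1).
\]
The last step uses Lemma \ref{lem:round} and \eqref{eq:equiv}, and is uniform over learners.

Now draw $\zeta$ uniformly. As in Assouad's method, the probability of $\hat\zeta_i\ne\zeta_i$ is at least $\frac12\big(1-\E_\zeta\mathrm{TV}(\Pb_\zeta,\Pb_{\zeta^i})\big)$. By Pinsker's and Jensen's inequalities, the sum in \eqref{eq:hamming} has mean at least $0.49-o(1)$. It lies in $[0,1]$, so it is at least $1/4$ with probability at least $0.32-o(1)$. The same holds for some fixed $\zeta$. Since $0.32>1/4$, \eqref{eq:reduce} completes the proof. \qed

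\subsection{Proof of Theorem \ref{thm:finite}(b)}

Choose a unit vector $e$ with $\int_E|A^\top e|^2d\rho>0$. With $\Psi(v)=v\,\varphi(|v|)$, define $g$ by \eqref{eq:form} and
\[
b(z,v)=c_1\eps h^s\,\mathbf 1_E(z)\,e^\top A(z)\Psi(2v/h).
\]
For a small constant $c_1$, we have $\|g\|_{C^s}\le\eps$. By \eqref{eq:xg} and Lemma \ref{lem:opt}, $|\theta_g-\theta^\star|\ge c\eps h^{s-1}$.

The residual vanishes unless $z\in E$ and $|u-\pi^\star(z)|\le h$. Hence $\mathrm{KL}(\Pb_0\|\Pb_g)\le CN\eps^2h^{2s}p_N(h)$, which is at most $1/8$ under the hypothesis. Pinsker's inequality gives $\mathrm{TV}(\Pb_0,\Pb_g)\le1/4$. On one of the two plants, $\hat\theta$ is therefore at distance at least $|\theta_g-\theta^\star|/2$ from the optimum with probability at least $3/8$. The quadratic growth in Lemma \ref{lem:opt} gives the claim. \qed

\end{document}
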